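\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\DKL}{D_{KL}}
\newcommand{\Bb}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}

\title{How Fast Can Soft Updates Harden?\\
Exact Conditions for the Convergence of G-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
G-learning, or soft Q-learning, was proved by Fox, Pakman and Tishby to converge when costs are discounted and the inverse temperature $\beta$ is fixed. We remove both restrictions. Without discounting, the algorithm converges below an explicit critical $\beta$ and diverges from that value on. Our main result determines which schedules $\beta_t\to\infty$ reach the optimal value from every initial table and under all cost noise of finite variance. For balanced exploration, the answer depends only on the zero-cost loops of the domain. If there are none, every schedule works. If they offer a choice of actions, a schedule works if and only if $\sum_t\alpha_t/\beta_t$ diverges and dominates every multiple of $\sum_t\alpha_t^{3/2}$, where $\alpha_t$ is the learning rate. In the remaining case divergence alone is necessary and sufficient, when the order of updates is drawn in advance. We also give a schedule that needs only infinitely many visits to each state-action pair, and find the leading term of the error and the limiting policy. These guarantees cover domains in which Q-learning fails to converge to the optimal value.
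\end{abstract}

\section{INTRODUCTION}

A learner that always trusts the best-looking of several noisy estimates becomes too optimistic. Q-learning~\cite{watkins} does so in every update. G-learning, introduced by Fox, Pakman and Tishby~\cite{fox} and also known as soft Q-learning~\cite{haarnoja}, replaces the minimum over actions by a soft minimum, whose inverse temperature $\beta$ is raised during learning.

The convergence theorem of~\cite{fox} concerns a fixed $\beta$ and a discount factor $\gamma<1$, which makes the soft Bellman operator a contraction. The best way to raise $\beta$ is left there as an open question. Under a contraction the schedule cannot affect the limit, because all past bias is forgotten. Many tasks, however, are undiscounted and allow the agent to move in circles at no cost. Bias then accumulates, the Bellman equation has a continuum of solutions, and the convergence theory of undiscounted Q-learning~\cite{tsitsiklis,yubertsekas} does not apply.

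In this paper we show that the information cost of G-learning can take the place of the discount, and we determine how fast it may be withdrawn. For fixed $\beta$, we extend the theorem of~\cite{fox} to its exact range of validity (Theorem~\ref{thm:fixed}). For growing $\beta$, we divide domains into three classes and give necessary and sufficient conditions on the schedule in each (Theorem~\ref{thm:main}). For example, with learning rates $n^{-\omega}$ and uniformly drawn state-action pairs, the schedule $\beta_t\propto t^q$ works in all three classes if and only if
\[
q\le1-\omega\qquad\text{and}\qquad q<\omega/2 .
\]
This excludes the linear schedule that~\cite{fox} uses for discounted domains. We show that linear growth is nevertheless safe for $\omega>2/3$, under arbitrary exploration, if time is measured in suitable rounds (Theorem~\ref{thm:rounds}).

Section~\ref{sec:setting} describes undiscounted domains and their loops. Section~\ref{sec:fixed} treats a convergent $\beta$, and Section~\ref{sec:beta} a growing one. Earlier work is reviewed in Section~\ref{sec:related}, and Section~\ref{sec:examples} gives examples. The longer proofs are in the appendices.

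\section{LEARNING WITHOUT DISCOUNTING}\label{sec:setting}

\subsection{NOTATION AND BACKGROUND}

A \emph{domain} has a finite set $S$ of states, a terminal state $\dagger\notin S$, and a finite nonempty action set at each $s\in S$. Let $X$ be the set of state-action pairs and $d=|X|$. A sample at $x\in X$ consists of a next state $s'\sim p(\cdot|x)$ and a cost with mean $\bar c(x)$ and finite variance. Costs may have either sign and may depend on $s'$. The discount factor is $\gamma\in[0,1]$, and $P(s'|x)=\gamma p(s'|x)$ for $s'\in S$. We write $\|\cdot\|$ for the supremum norm, and read inequalities between vectors entrywise.

We fix a prior policy $\rho>0$; actions of prior probability $0$ play no role in the soft minimum and can be removed. For $G\in\mathbb R^X$ let
\begin{align}\label{eq:softmin}
M_\beta G(s)=-\tfrac1\beta\log\sum_a\rho(a|s)e^{-\beta G(s,a)}
=\min_{\pi}\Big\{\sum_a\pi(a|s)G(s,a)+\tfrac1\beta\DKL[\pi_s\|\rho_s]\Big\}.
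\end{align}
The unique minimizer is the soft-greedy policy $\pi_G\propto\rho e^{-\beta G}$. We set $M_\infty G(s)=\min_aG(s,a)$ and $M_\beta G(\dagger)=0$. The map $M_\beta$ is nonincreasing in $\beta$, and
\begin{align}\label{eq:L}
M_\infty G\le M_\beta G\le M_\infty G+L/\beta,\qquad L=\max_{s,a}\log\tfrac1{\rho(a|s)}.
\end{align}
The soft Bellman operator is $\Bb_\beta G=\bar c+PM_\beta G$. It is monotone and nonexpansive. In particular, $\Bb_\beta[G-u]\ge\Bb_\beta G-u$ and $\Bb_\beta[G+u]\le\Bb_\beta G+u$ for constants $u\ge0$.

G-learning starts from any table $G_0$. In step $t$ it selects $x_t\in X$, $\alpha_t\in[0,1]$ and $\beta_t>0$, all of which may depend on the past. It then draws a fresh sample $(c_t,s'_t)$ at $x_t$ and changes one entry:
\begin{align}\label{eq:glearn}
G_{t+1}(x_t)=(1-\alpha_t)G_t(x_t)+\alpha_t\big(c_t+\gamma M_{\beta_t}G_t(s'_t)\big).
\end{align}
For a given sample, this update is also monotone and nonexpansive in $G_t$. As in~\cite{fox}, we assume throughout that, with probability 1,
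\begin{align}\label{eq:rm}
\sum_{t:\,x_t=x}\alpha_t=\infty\quad\text{for all }x\in X;\qquad\sum_t\alpha_t^2<\infty.
\end{align}
We call the sum of $\alpha_t$ over a set of steps its \emph{mass}.

A stationary policy $\pi$ is \emph{proper} if the matrix $P^\pi(x,(s',a'))=P(s'|x)\pi(a'|s')$ has spectral radius below 1. This fails exactly when there is a nonempty $U\subseteq S$ such that $P(U|s,a)=1$ whenever $s\in U$ and $\pi(a|s)>0$. Properness therefore depends only on the support of $\pi$.

We assume throughout that $\rho$ is proper: either $\gamma<1$, or $\dagger$ can be reached from every state. This assumption cannot be dropped. If it fails, a constant added to the initial entries at $U$ survives every update, so no limit is common to all initial tables.

For proper $\pi$ let $Q^\pi=(\mathrm{Id}-P^\pi)^{-1}\bar c$. The optimal values, and the optimal actions when these values are finite, are
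\[
Q^*=\inf_{\pi\text{ proper}}Q^\pi,\qquad V^*=M_\infty Q^*,\qquad A^*(s)=\{a:Q^*(s,a)=V^*(s)\}.
\]

\subsection{LOOPS AND ACCUMULATED BIAS}

A \emph{loop} is a probability distribution $\mu$ on $X$ with
\[
\sum_a\mu(s',a)=\sum_x\mu(x)P(s'|x)\qquad\text{for all }s'\in S.
\]
It is the steady state of a behavior that never terminates. The loops form a polytope, which is empty when $\gamma<1$. The cost and the information cost of a loop are
\[
c(\mu)=\sum_x\mu(x)\bar c(x),\qquad I(\mu)=\sum_{s,a}\mu(s,a)\log\tfrac{\mu(a|s)}{\rho(a|s)}.
\]
Every loop has $I(\mu)>0$, since otherwise $\mu P^\rho=\mu$.

The intuition behind our results is as follows. Along a loop of zero cost, a hard update never corrects a common underestimate of the entries. A soft update charges the loop for its information, and raises the entries by about $\alpha_t/\beta_t$ per step. If the loop offers a choice of actions, the minimum also selects among fluctuations of size $\sqrt{\alpha_t}$, and lowers the entries by about $\alpha_t^{3/2}$ per step. The schedule must let the first effect prevail.

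\section{LEARNING WITH A CONVERGENT \boldmath$\beta$}\label{sec:fixed}

\subsection{THE CRITICAL INVERSE TEMPERATURE}

Define
\begin{align}\label{eq:betac}
\beta_c=\inf\Big\{\frac{I(\mu)}{-c(\mu)}:\ \mu\text{ is a loop and }c(\mu)<0\Big\},
\end{align}
with $\beta_c=\infty$ if no loop has negative cost. By compactness $\beta_c>0$, and a finite $\beta$ is below $\beta_c$ exactly when $c(\mu)+I(\mu)/\beta>0$ for every loop. For proper $\pi$, let $G^\pi_\beta$ be its state-action free energy, that is, the fixed point of the affine operator $\Bb_\beta^\pi$ obtained by fixing $\pi$ in~\eqref{eq:softmin}. The following Lemma is proved in Appendix~\ref{app:fixedpoint}.

\begin{lem}\label{lem:fixed}
For $0<\beta<\infty$, the operator $\Bb_\beta$ has a fixed point if and only if $\beta<\beta_c$. The fixed point is unique and equals $G^*_\beta=\min_{\pi\text{ proper}}G^\pi_\beta$.

If $\beta_c=\infty$, then $Q^*$ is finite, $Q^*=\Bb_\infty Q^*$, and $G^*_\beta\downarrow Q^*$ as $\beta\to\infty$. Moreover, any policy whose support at each $s$ is $A^*(s)$ is proper.
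\end{lem}

\subsection{CONVERGENCE}

\begin{thm}\label{thm:fixed}
Suppose that $\beta_t$ converges with probability 1 to a constant $\beta\in(0,\infty]$.
\begin{enumerate}
\item[(i)] If $\beta<\beta_c$, then $G_t\to G^*_\beta$ with probability 1.
\item[(ii)] If $\beta_c<\infty$ and $\beta\ge\beta_c$, then some entry of $G_t$ tends to $-\infty$ with probability 1.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:conv}. The theorem of~\cite{fox} is part (i) with $\gamma<1$ and constant $\beta_t$. Note that part (i) allows loops of zero or negative cost, and does not assume that the iterates are bounded. The only case left open is $\beta=\beta_c=\infty$, in which the agent aims at $Q^*$ itself.

\section{SCHEDULING \boldmath$\beta$}\label{sec:beta}

In this section no loop has negative cost. A \emph{schedule} is a nondecreasing sequence of finite $\beta_t$, possibly random, that tends to infinity. The $n$-th update of each pair uses the learning rate $\lambda_n$, where $(\lambda_n)$ is deterministic and nonincreasing, $\sum_n\lambda_n=\infty$ and $\sum_n\lambda_n^2<\infty$. Condition~\eqref{eq:rm} then says that every pair is visited infinitely often.

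\subsection{EXACT CONDITIONS}

A schedule is \emph{valid}, for a given domain and exploration, if $G_t\to Q^*$ with probability 1 for every initial table and every finite-variance distribution of the costs with the given means. We consider two conditions, each required to hold with probability 1:
\begin{gather}
\sum_t\frac{\alpha_t}{\beta_t}=\infty,\label{eq:S1}\\
\limsup_{m\to\infty}\ \sup_{n>m}\ \sum_{t=m}^{n-1}\Big(C\alpha_t^{3/2}-\frac{\alpha_t}{\beta_t}\Big)\le0\qquad\text{for every }C>0.\label{eq:S2}
\end{gather}
Condition~\eqref{eq:S2} holds, for instance, if $\beta_t^2\alpha_t\to0$ or if $\sum_t\alpha_t^{3/2}<\infty$.

These conditions count all steps equally, so they are meant for exploration that neglects no pair. We call the exploration \emph{balanced} if the sequence $(x_t,s'_t,\beta_t)$ is generated without reference to the costs or the table and, with probability 1, there are an integer $K$ and a partition of all sufficiently late steps into consecutive \emph{windows} such that:
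\begin{itemize}
\item each window has mass at most $K$, and in it each transition $(x,s')$ with $p(s'|x)>0$ has mass at least $1/K$;
\item learning rates in the same or in adjacent windows differ by a factor of at most $K$.
\end{itemize}
Section~\ref{sec:practical} verifies this for the usual sampling schemes. Let $X_0$ be the union of the supports of the zero-cost loops.

\begin{thm}\label{thm:main}
Let the exploration be balanced.
\begin{enumerate}
\item[(i)] If $X_0$ is empty, every schedule is valid.
\item[(ii)] If $X_0$ is nonempty and contains at most one action of each state, then~\eqref{eq:S1} is necessary for validity. It is also sufficient if the sequence $(x_t)$ is drawn in advance of the samples.
\item[(iii)] If $X_0$ contains two actions of some state, a schedule is valid if and only if it satisfies~\eqref{eq:S1} and~\eqref{eq:S2}.
\end{enumerate}
\end{thm}

The proof is in Appendix~\ref{app:main}. The conditions are necessary in each individual domain of the class, and the schedule needs no regularity beyond monotonicity.

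\subsection{ARBITRARY EXPLORATION}

Sufficiency extends to any exploration, including one driven by the current table, if we change the clock. Let $t_0=0$, and let $t_{k+1}$ be the first time at which every pair has collected mass at least 1 in $[t_k,t_{k+1})$. We call this interval \emph{round} $k$, and put
\[
b_k=\beta_{t_k},\qquad\nu_k=\sum_{t_k\le t<t_{k+1}}\alpha_t^{3/2}.
\]

\begin{thm}\label{thm:rounds}
For any exploration, $G_t\to Q^*$ almost surely on the event that
\begin{align}\label{eq:C}
\sum_k\frac1{b_k}=\infty\qquad\text{and}\qquad
\limsup_{k\to\infty}\ \sup_{l>k}\ \sum_{j=k}^{l-1}\Big(C\nu_j-\frac1{b_j}\Big)\le0\quad\text{for every }C>0.
\end{align}
\end{thm}

The proof is in Appendix~\ref{app:rounds}. In place of the contraction Lemma of~\cite{fox}, it uses the following bound, by which tables slightly below $Q^*$ are pushed up at a rate of order $1/\beta$.

\begin{lem}\label{lem:push}
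Let $\tau=(\mathrm{Id}-P^\rho)^{-1}\one$ and $T=\|\tau\|$. If $0<\eta\le4/(\beta T^2)$, then
\[
\Bb_\beta[Q^*-\eta\tau]\ge Q^*-\eta\tau+\eta/2 .
\]
\end{lem}
\begin{proof}
We have $Q^*(s,a)\ge V^*(s)$ and $0\le\tau\le T$, so by Hoeffding's lemma
\[
M_\beta[Q^*-\eta\tau](s)\ge V^*(s)-\tfrac1\beta\log\sum_a\rho(a|s)e^{\beta\eta\tau(s,a)}
\ge V^*(s)-\eta\sum_a\rho(a|s)\tau(s,a)-\tfrac{\beta\eta^2T^2}8 .
\]
The last term is at most $\eta/2$ in size. Apply $P$, add $\bar c$, and use $Q^*=\bar c+PV^*$ and $P^\rho\tau=\tau-\one$.
\end{proof}

\subsection{PRACTICAL SCHEDULING}\label{sec:practical}

Let $\lambda_n=n^{-\omega}$ with $\omega\in(\frac12,1]$. If $\omega>\frac23$, which includes the value $0.8$ used in~\cite{fox}, then $\sum_k\nu_k<\infty$. By Theorem~\ref{thm:rounds}, the schedule
\begin{align}\label{eq:sched}
\beta_t=\beta_0(k+1)\qquad\text{for }t\text{ in round }k
\end{align}
is then valid for every $\beta_0>0$ and every exploration. It requires no knowledge of the domain.

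Next consider schedules that depend only on $t$. Call the exploration \emph{Markov} if $(x_t,s'_t)$ is a function of an irreducible finite Markov chain that does not refer to the costs or the table, and in which every possible transition occurs. Examples are cyclic sweeps, uniformly drawn pairs, and trajectories with restarts under a fixed policy that keeps visiting all pairs. By the law of the iterated logarithm, each transition occurs $ft+o(t^\omega)$ times by time $t$, with its own frequency $f>0$. Hence $\alpha_t$ is of exact order $t^{-\omega}$, and windows of the form $[t,t+\lceil t^\omega\rceil)$ show that the exploration is balanced.

\begin{cor}\label{cor:power}
Let the exploration be Markov, let $\beta_t=\beta_0(t+1)^q$ with $q>0$, and let $X_0$ contain two actions of some state. The schedule is valid if and only if $q\le1-\omega$ and $q<\omega/2$; in particular, only if $q<1/3$. If $\omega\le\frac23$ and $q>\omega/2$, there is a cost distribution for which $\min_xG_t(x)\to-\infty$ with probability 1, from every initial table.
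\end{cor}

The proof is at the end of Appendix~\ref{app:main}.

\subsection{THE LIMITING ERROR AND POLICY}

Knowing $Q^*$ is not enough for acting well, since a greedy policy may follow a zero-cost loop forever. The soft-greedy policy does not have this defect. Consider the equation
\begin{align}\label{eq:J}
J=PM^*J,\qquad M^*J(s)=-\log\sum_{a\in A^*(s)}\rho(a|s)e^{-J(s,a)} .
\end{align}
On the optimal pairs, this is a soft Bellman equation with $\beta=1$. Its prior is $\rho$ conditioned on $A^*$, which is proper by Lemma~\ref{lem:fixed}, and its costs are $-\sum_{s'}P(s'|x)\log\rho(A^*(s')|s')\ge0$. The same Lemma gives a unique solution on these pairs, and~\eqref{eq:J} then determines the other entries. The solution $J^*$ is the least information-to-go among proper policies that use only optimal actions. It is attained by the proper optimal policy
\[
\pi^*(a|s)\propto\rho(a|s)e^{-J^*(s,a)}\,\one\{a\in A^*(s)\}.
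\]

\begin{thm}\label{thm:rate}
Let $\lambda_n=n^{-\omega}$, and let the costs have moments of all orders. Let $m_t$ be the least number of updates of any pair before time $t$. Suppose that, with probability 1, $\sum_k1/b_k=\infty$, $b_{k+1}/b_k\to1$, and $\beta_t=O(m_t^q)$ for some $q<\omega/2$. Let $\pi_t\propto\rho e^{-\beta_tG_t}$. Then, for any exploration, with probability 1,
\[
\beta_t(G_t-Q^*)\to J^*,\qquad\pi_t\to\pi^*,\qquad\|Q^{\pi_t}-Q^*\|=O(e^{-\beta_t\Gamma_0}),
\]
where $\Gamma_0$ is the smallest positive value of $\Gamma(s,a)=Q^*(s,a)-V^*(s)$, or $\infty$ if there is none.
\end{thm}

The proof is in Appendix~\ref{app:rate}. The hypotheses on the schedule hold for~\eqref{eq:sched} with $\omega>\frac23$, since $k\le\sum_{n\le m_t}n^{-\omega}$ in round $k$. They also hold under Markov exploration for all the valid exponents of Corollary~\ref{cor:power}, since $m_t$ is then of order $t$ and rounds have length $O(t^\omega)$ with $\omega<1$.

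\section{RELATED WORK}\label{sec:related}

For $\gamma<1$ and fixed $\beta$, the theorem of~\cite{fox} has been refined by finite-time bounds~\cite{jeong} and Gaussian limits~\cite{xli,rubtsov}. Pan et al.~\cite{pan} prove convergence to $Q^*$ in discounted domains for a Boltzmann update with $\beta_t\to\infty$, and the discounted case of Theorem~\ref{thm:main}(i) is a close analogue. Schedules based on visit counts are proposed in~\cite{hu}. Li et al.~\cite{gli} prove that the bias of the hard update worsens the sample complexity of discounted Q-learning. In our setting that bias decides whether learning converges at all.

For $\gamma=1$, Tsitsiklis~\cite{tsitsiklis} proves the convergence of monotone asynchronous iterations that have a unique fixed point and bounded iterates. Yu and Bertsekas~\cite{yubertsekas} establish boundedness for Q-learning when every improper policy has infinite cost, which in our terms means that all loops have positive cost, and Yu~\cite{yu} extends this to games. The recent analysis of reachability by Chang and Bansal~\cite{chang} also excludes nonterminal end components. From this line of work we take the subtraction of averaged noise and the use of monotone bounds~\cite{tsitsiklis}, and the comparison of two runs on common samples to prove boundedness~\cite{abounadi,yubertsekas}. Theorem~\ref{thm:fixed}(i) adapts these methods to soft updates. For deterministic transitions the soft Bellman equation is linear in $e^{-\beta G}$, and~\eqref{eq:betac} corresponds to a known spectral condition~\cite{todorov,mai}.

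Two works are closest to Theorems~\ref{thm:main} and~\ref{thm:rounds}. Bertsekas and Yu~\cite{weak} treat zero-cost loops in a known model, and approach the optimum over proper policies through a vanishing perturbation of the costs. The information cost plays that role here. Bravo and Cominetti~\cite{bravo} study synchronous stochastic iterations of a fixed nonexpansive map; see~\cite{blaser} for Markovian noise. For bounded variance and polynomial learning rates, their sufficient condition amounts to $\sum_t\alpha_t^{3/2}<\infty$, and their limit is a random fixed point. Our theorems select the fixed point $Q^*$, allow that sum to diverge, cover asynchronous updates with table-dependent noise, and include the converse.

Condition~\eqref{eq:S1} is the counterpart of the divergent-sum condition for Halpern's anchored iteration~\cite{halpern}. For the exact solutions of discounted regularized problems, the limiting policy and its exponentially small loss are studied by M\"uller and Cayci~\cite{muller}. Theorem~\ref{thm:rate} obtains such conclusions for the noisy iterates, with or without a discount.

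\section{EXAMPLES}\label{sec:examples}

\subsection{A SINGLE STATE}

Take $\gamma=1$, one state, and a uniform prior on three actions. Two actions stay in place at mean cost $\theta$, and the third terminates at mean cost 1. The least information cost of a loop is $\log\frac32$. For $\theta<0$, the critical value in Theorem~\ref{thm:fixed} is therefore $\beta_c=|\theta|^{-1}\log\frac32$. For $\theta>0$ we are in case (i) of Theorem~\ref{thm:main}.

For $\theta=0$ we are in case (iii), or in case (ii) if one staying action is removed. Here $G^*_\beta=Q^*=\one$ for every finite $\beta$. Thus every constant $\beta$ leads to $Q^*$, and yet the schedule $\beta_t\propto t$ is invalid under Markov exploration. The hard Bellman equation is solved by giving both staying actions any common value $v\le1$. Started from zero, Q-learning keeps $v=0$ even in the absence of noise.

\subsection{GRIDWORLD WITH TERMINAL COSTS}

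Consider an undiscounted gridworld in which an exit can be reached from every square, and costs are paid only on exit. All loops have zero cost. If some square has two moves after which the agent can return to it with probability 1, we are in case (iii). With $\omega=0.8$ and Markov exploration, $\beta_t\propto t^q$ is valid exactly for $0<q\le0.2$. The schedule~\eqref{eq:sched} is valid also under $\epsilon$-greedy exploration, provided that all pairs keep being visited.

\section{CONCLUSIONS}

Soft updates make G-learning converge in domains where hard updates do not. The information cost may be withdrawn as long as its total effect is infinite and outweighs the accumulated bias of the minimum.

Our converse concerns balanced exploration, and validity refers to all initial tables and all noise levels. An invalid schedule may still succeed for a particular table and noise distribution. We have also not shown that~\eqref{eq:S1} alone suffices in case (ii) when the samples come from a trajectory. This question, finite-time bounds, and function approximation remain for further study.

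\appendix

\section{FIXED POINTS AND LOOPS}\label{app:fixedpoint}

\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
By~\eqref{eq:softmin}, $\Bb_\beta G\le\Bb_\beta^\pi G$, with equality for $\pi_G$. The policy $\pi_G$ has full support, so it is proper. For proper $\pi$, iterating $\Bb^\pi_\beta$ shows that $G\le\Bb_\beta^\pi G$ implies $G\le G_\beta^\pi$, and likewise with both inequalities reversed. A fixed point $G$ of $\Bb_\beta$ is therefore below every $G^\pi_\beta$ and equal to $G_\beta^{\pi_G}$. This gives uniqueness and the formula.

Let $G$ be a fixed point and $\mu$ a loop with state marginal $\mu(s)$. Then
\[
\mu\cdot G=c(\mu)+\sum_s\mu(s)M_\beta G(s)\le c(\mu)+\mu\cdot G+I(\mu)/\beta .
\]
Equality would force $\mu(\cdot|s)=\pi_G(\cdot|s)$ whenever $\mu(s)>0$, and so $\mu P^{\pi_G}=\mu$, which is impossible. Hence $\beta<\beta_c$.

Conversely, let $\beta<\beta_c$. The function $f=c+I/\beta$ extends to a continuous, positively homogeneous function on $\mathbb R_+^X$. The free energy of a proper policy from a state $s$ is $f(m)$, where the vector $m$ of expected discounted visit counts satisfies
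\[
\sum_am(s',a)=\one\{s'=s\}+\sum_xm(x)P(s'|x).
\]
If $f(m_n)\to-\infty$ along a sequence of such vectors, then $\sum_xm_n(x)\to\infty$, and any limit point of the normalized $m_n$ is a loop with $f\le0$. No such loop exists, so the $G^\pi_\beta$ are bounded below uniformly in $\pi$. The iterates $H_n=(\Bb_\beta)^nQ^\rho$ decrease, because $\Bb_\beta Q^\rho\le Q^\rho$. With $\pi=\pi_{H_n}$ we have $H_n\ge\Bb_\beta^{\pi}H_n$, and so $H_n\ge G_\beta^{\pi}$. Thus $H_n$ converges to a fixed point.

Now let $\beta_c=\infty$. No loop has negative cost, so by Farkas' lemma there is $V\in\mathbb R^S$ with
\begin{align}\label{eq:farkas}
V(s)\le\bar c(s,a)+PV(s,a)\qquad\text{for all }(s,a).
\end{align}
For any such $V$, the table $Q=\bar c+PV$ satisfies $Q\le\Bb_\infty Q\le\Bb_\beta Q$, and hence $Q\le G_\beta^*$. So $G^*_\beta$ decreases to a finite limit, which is $\inf_\pi\inf_\beta G_\beta^\pi=Q^*$, and $\bar c+PV\le Q^*$. By~\eqref{eq:L}, $Q^*=\Bb_\infty Q^*$.

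Finally, suppose that $U\ne\emptyset$ has $P(U|s,a)=1$ for all $s\in U$ and $a\in A^*(s)$. Then $V=V^*+\varepsilon\one_U$ satisfies~\eqref{eq:farkas} for small $\varepsilon>0$. At those pairs $\bar c+PV=Q^*+\varepsilon$, a contradiction.
\end{proof}

\begin{lem}\label{lem:zero}
Suppose that no loop has negative cost.
\begin{enumerate}
\item[(a)] $Q^*(s,a)=V^*(s)$ for $(s,a)\in X_0$.
\item[(b)] Every successor of a pair in $X_0$ is a state with an action in $X_0$. The graph on $X_0$ with an edge $x\to(s',a')$ whenever $p(s'|x)>0$ is a disjoint union of strongly connected \emph{components}. Pairs that share a state lie in the same component.
\item[(c)] Lower the mean costs outside $X_0$ by $\varepsilon$. For small $\varepsilon>0$ there is still no negative loop, and the new optimal value $Q^*_\varepsilon$ tends to $Q^*$ as $\varepsilon\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
If $X_0\neq\emptyset$, then $\gamma=1$, and averaging zero-cost loops gives one, $\mu$, with support $X_0$. Averaging $Q^*=\bar c+PV^*$ over $\mu$ gives $\sum\mu(s,a)(Q^*(s,a)-V^*(s))=0$, which is (a). The distribution $\mu$ is invariant for the kernel $P(s'|x)\mu(a'|s')$. So this kernel loses no mass on $X_0$, and every pair in $X_0$ is recurrent. Two pairs that share a state have a common predecessor, and (b) follows.

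Each of the finitely many vertices of the loop polytope either has positive cost or is supported in $X_0$. This gives the first claim of (c). As an infimum of affine functions, $Q^*_\varepsilon$ is concave in $\varepsilon$. It is finite on some interval $[0,\varepsilon_0]$ and at most $Q^*$ there, so it is continuous at $0$.
\end{proof}

\section{CONVERGENCE OF G-LEARNING}\label{app:conv}

\subsection{THREE TOOLS}

We use recursions of the form
\begin{align}\label{eq:rec}
Y_{t+1}(x_t)=(1-\alpha_t)Y_t(x_t)+\alpha_t\big(\Bb_{\beta_t}Y_t(x_t)+e_t\big),
\end{align}
with the other entries unchanged and with the $x_t,\alpha_t,\beta_t$ of the actual run.

\paragraph{Bounding the noise.}
For an integer $R$, let $G^R$ solve~\eqref{eq:rec} from $G_0$, with $e_t$ equal to
\[
z_t=\one\{\|G_t^R\|\le R\}\,\big(c_t+\gamma M_{\beta_t}G^R_t(s'_t)-\Bb_{\beta_t}G^R_t(x_t)\big).
\]
Given the past, $z_t$ has mean $0$ and variance at most a constant $\sigma_R^2$. If the costs have all moments, each moment of $z_t$ is likewise bounded.

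\begin{lem}\label{lem:mute}
On any sample path on which all the $G^R$ converge to one table $\bar G$, there is an $R$ with $G_t=G_t^R$ for all $t$.
\end{lem}
\begin{proof}
Take $R'>\|\bar G\|$. From some time on, $G^{R'}$ obeys~\eqref{eq:glearn}, and then $\|G_t-G_t^{R'}\|$ is nonincreasing. So $G_t$ is bounded. For $R\ge\sup_t\|G_t\|$ the claim follows by induction on $t$.
\end{proof}

In every proof of convergence we may therefore replace $G$ by $G^R$. We do so and omit the superscript.

\paragraph{Averaging the noise.}
Let $W_0=0$ and $W_{t+1}(x_t)=(1-\alpha_t)W_t(x_t)+\alpha_tz_t$, with the other entries unchanged. For consecutive updates of one pair, indexed $1,\dots,n$, summation by parts gives
\begin{align}\label{eq:abel}
\Big|\sum_{i=1}^n\alpha_iz_i\prod_{j=i+1}^n(1-\alpha_j)\Big|\le\max_{1\le r\le n}\Big|\sum_{i=r}^n\alpha_iz_i\Big|,
\end{align}
because the products lie in $[0,1]$ and are nondecreasing in $i$. By~\eqref{eq:rm}, the martingale $\sum_{t:x_t=x}\alpha_tz_t$ converges almost surely for each $x$. By~\eqref{eq:abel} and~\eqref{eq:rm}, $W_t\to0$ almost surely. The table $Y=G-W$ solves~\eqref{eq:rec} with $|e_t|\le\|W_t\|$.

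\paragraph{Progress in one round.}
Rounds are defined as in Section~\ref{sec:beta}, and are finite by~\eqref{eq:rm}.

\begin{lem}\label{lem:round}
Let $Y$ solve~\eqref{eq:rec}, and let $h\in\mathbb R^X$, $\delta>0$ and $u\ge0$. Suppose that $\Bb_{\beta_t}h(x_t)+e_t\ge h(x_t)+\delta$ throughout a round, and that $Y\ge h-u$ at its start. Then $Y\ge h-u$ throughout the round, and $Y\ge h-u+\delta/2$ at its end. The symmetric statement holds for upper bounds.
\end{lem}
\begin{proof}
While $Y_t\ge h-u$, the target in~\eqref{eq:rec} is at least $h(x_t)-u+\delta$, so the inequality persists. At the end of the round, $Y(x)-h(x)+u\ge\delta\big(1-\prod_{t:x_t=x}(1-\alpha_t)\big)\ge\delta(1-e^{-1})$.
\end{proof}

Applying this to $Y=G-W$ in successive rounds, we obtain for fixed $h$ and $\delta>0$
\begin{align}\label{eq:barrier}
\begin{aligned}
\Bb_{\beta_t}h\ge h+\delta\text{ for all large }t&\ \Longrightarrow\ \liminf G_t\ge h,\\
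\Bb_{\beta_t}h\le h-\delta\text{ for all large }t&\ \Longrightarrow\ \limsup G_t\le h.
\end{aligned}
\end{align}

\subsection{PROOF OF THEOREM~\ref{thm:fixed}}

(i) Let $\pi$ be soft-greedy for $G^*_\beta$, and let $\tau^\pi=(\mathrm{Id}-P^\pi)^{-1}\one$. The operator $\Bb_\beta$ is smooth, with derivative $P^\pi$ at $G_\beta^*$. The tables $h_\pm=G_\beta^*\pm\eta\tau^\pi$ therefore satisfy
\begin{align}\label{eq:taylor}
\Bb_\beta h_\pm=h_\pm\mp\eta+O(\eta^2).
\end{align}
Since $\Bb_{\beta_t}h_\pm\to\Bb_\beta h_\pm$, for small $\eta>0$ we get from~\eqref{eq:barrier} that $h_-\le\liminf G_t\le\limsup G_t\le h_+$. Now let $\eta\to0$.

(ii) Here we use the original iterates. For $\beta'<\beta_c$, run~\eqref{eq:glearn} on the same samples with $\min(\beta_t,\beta')$ in place of $\beta_t$. By monotonicity this run stays above $G_t$, and by (i) it converges to $G^*_{\beta'}$. As $\beta'\uparrow\beta_c$, the tables $G^*_{\beta'}$ decrease. A finite limit would be a fixed point of $\Bb_{\beta_c}$, which Lemma~\ref{lem:fixed} excludes. So $G^*_{\beta'}(x)\to-\infty$ for some $x$, and $G_t(x)\to-\infty$.\qed

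\medskip
We record a consequence. If $\beta_c=\infty$ and $\beta_t\to\infty$, then for every finite $\beta$ we eventually have $\Bb_{\beta_t}h_+\le\Bb_\beta h_+$. Hence $\limsup G_t\le G^*_\beta$, and letting $\beta\to\infty$ gives
\begin{align}\label{eq:upper}
\limsup G_t\le Q^* .
\end{align}

\section{PROOF OF THEOREM~\ref{thm:rounds}}\label{app:rounds}

By~\eqref{eq:upper}, only a lower bound is needed. One pair may be updated for arbitrarily long while another waits, so we measure the noise of each pair on its own clock.

\paragraph{The effect of noise in one round.}
Partition the large visit counts $n$ into consecutive blocks $\mathcal I_j$ with $\sum_{n\in\mathcal I_j}\lambda_n\in[\frac14,\frac12]$. Let $\zeta_n(x)$ be the value of $z_t$ at the $n$-th update of $x$. Update times are stopping times, so the $\zeta_n(x)$ are martingale differences with conditional variance at most $\sigma_R^2$. Let $D_j(x)$ be the maximum of $|\sum_{n\in\mathcal J}\lambda_n\zeta_n(x)|$ over the intervals $\mathcal J\subseteq\mathcal I_j$. For large $k$, let $N_k$ be the sum of $2D_j(x)$ over all $(x,j)$ such that some update of $x$ with count in $\mathcal I_j$ falls in round $k$.

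We claim that during round $k$, $G$ stays within $N_k$ of the solution of~\eqref{eq:rec} with $e_t=0$ started from $G_{t_k}$. Treat the realized $z_t$ as fixed numbers, and switch them on for one $(x,j)$ at a time. Two successive solutions then have the same $e_t$, except on a set $\mathcal J$ of consecutive updates of $x$ within one block. They agree before $\mathcal J$, and no step outside $\mathcal J$ increases their distance. So their maximal distance $r$ in the round, if positive, is first attained at the entry $x$, just after a step in $\mathcal J$. Unroll the updates of that entry. The Bellman terms contribute at most $r$ times the mass of $\mathcal J$, and by~\eqref{eq:abel} the noise contributes at most $D_j(x)$. Thus $r\le r/2+D_j(x)$, and summing over $(x,j)$ proves the claim.

\paragraph{The effect of noise over many rounds.}
Let $v_j=\sum_{n\in\mathcal I_j}\lambda_n^2$. By Doob's inequality, the second moment of $D_j(x)$, given the history before the block, is at most $16\sigma_R^2v_j$. Since $\sum_jv_j<\infty$, the sum over $j$ of $D_j(x)$ minus its conditional mean converges almost surely. Since $\lambda_n$ is nonincreasing, that conditional mean is at most
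\[
4\sigma_R\sqrt{v_j}\le4\sigma_R\,\lambda_{\min\mathcal I_j}^{1/2}\le16\sigma_R\sum_{n\in\mathcal I_{j-1}}\lambda_n^{3/2}.
\]
A block has mass below 1, so it meets at most two rounds. Among the blocks of $x$ that meet rounds $k,\dots,l-1$, all but the first and the last lie inside these rounds. Also, $\sum_{n\in\mathcal I_j}\lambda_n^{3/2}\to0$. Therefore, almost surely,
\begin{align}\label{eq:N}
\sum_{i=k}^{l-1}N_i\le64\sigma_R\sum_{i=k}^{l-1}\nu_i+o(1)\qquad\text{as }k\to\infty,\text{ uniformly in }l>k.
\end{align}

\paragraph{The balance.}
Let $\eta_k=4/(T^2b_{k+1})$, $h_k=Q^*-\eta_k\tau$ and $g_k=\eta_k/4$. Let $u_k$ be the least $u\ge0$ with $G_{t_k}\ge h_k-u$. In round $k$ we have $\beta_t\le b_{k+1}$. Lemmas~\ref{lem:push} and~\ref{lem:round}, applied to the noiseless solution, give $G_t\ge h_k-u_k-N_k$ throughout the round, and
\[
u_{k+1}\le\max(u_k-g_k,0)+w_k,\qquad w_k=N_k+T(\eta_k-\eta_{k+1}).
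\]
Iterating this inequality,
\begin{align}\label{eq:lindley}
u_l\le\max\Big\{u_k+\sum_{j=k}^{l-1}(w_j-g_j),\ \max_{k\le i<l}\Big(g_i+\sum_{j=i}^{l-1}(w_j-g_j)\Big)\Big\}.
\end{align}
Use~\eqref{eq:N} and the second condition in~\eqref{eq:C} with $C=128\sigma_RT^2$. The terms $T(\eta_j-\eta_{j+1})$ and $1/b_j-1/b_{j+1}$ telescope, so
\[
\sum_{j=i}^{l-1}w_j\le\tfrac12\sum_{j=i}^{l-1}g_j+o(1)\qquad\text{as }i\to\infty,\text{ uniformly in }l>i.
\]
In particular $N_k\to0$. Since $\sum_jg_j=\infty$, the first term in~\eqref{eq:lindley} tends to $-\infty$ with $l$. The second is at most $o(1)$ as $k\to\infty$, uniformly in $l$. Hence $u_l\to0$, and $\liminf G_t\ge Q^*$.\qed

\medskip
For a solution of~\eqref{eq:rec} with $e_t=0$, started at any time from any table, we can take $N_k=0$. The same conclusion then needs only $\sum_k1/b_k=\infty$.

\section{PROOF OF THEOREM~\ref{thm:main}}\label{app:main}

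Below, $\kappa$ denotes a positive quantity that may change from line to line. It may depend on the domain and on $K$, but not on $t$ or on the cost noise.

\subsection{MIXING WITHIN A COMPONENT}

Let $\mathcal C$ be a component of $X_0$. We use stochastic matrices $A_t$ on $\mathcal C$ of the following kind. If $x_t\notin\mathcal C$, then $A_t$ is the identity. Otherwise it differs from the identity only in row $x_t$, which is $(1-\alpha_t)\delta_{x_t}+\alpha_tr_t$ for a probability vector $r_t$. The vectors $\psi_t$ below form an absolute probability sequence in the sense of Kolmogorov; see~\cite{blackwell}.

\begin{lem}\label{lem:mix}
There are probability row vectors $\psi_t$, depending only on $(A_t)$, with $\psi_t=\psi_{t+1}A_t$. Suppose that $\sum_tA_t(x,x')\ge\kappa$ over every late window, for every edge $x\to x'$ with $x\ne x'$. Then the product of the $A_t$ over any $d$ consecutive late windows has all entries at least $\kappa$, and $\psi_t\ge\kappa$ for large $t$.
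\end{lem}
\begin{proof}
To obtain $\psi$, run the recursion backward from the uniform vector at time $n$, and take a diagonal subsequence as $n\to\infty$. In a late window $\alpha_t\le\frac12$, so $\prod(1-\alpha_t)\ge e^{-2K}$. The product over the window, or over any part of it, thus has diagonal entries at least $e^{-2K}$. Counting the paths with a single jump, the entry of the full product at an edge $x\to x'$ is at least $e^{-2K}\sum_tA_t(x,x')$. Any two pairs in $\mathcal C$ are joined by a path of fewer than $d$ edges, which gives the bound for $d$ windows. Finally, $\psi_t$ is a mixture of the rows of the product over the rest of the current window and the next $d$ windows.
\end{proof}

\subsection{SUFFICIENCY}

\paragraph{Case (i).}
Here $\Bb_{\beta_t}Q^*_\varepsilon\ge\Bb_\infty Q^*_\varepsilon=Q^*_\varepsilon+\varepsilon$. Apply~\eqref{eq:barrier}, Lemma~\ref{lem:zero}(c) and~\eqref{eq:upper}. Balance is not needed.

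\paragraph{Case (iii).}
A late round meets at most $K+2$ windows, so its mass is at most $K'=K(K+2)$. The sum of $\alpha_t/\beta_t$ over round $k$ is then at most $K'/b_k$. Hence~\eqref{eq:S1} and~\eqref{eq:S2} respectively imply the two conditions in~\eqref{eq:C}, and Theorem~\ref{thm:rounds} applies.

\paragraph{Case (ii).}
Condition on $(x_t)$, which also fixes $(\alpha_t)$. Since the pairs are drawn in advance, the $z_t$ remain martingale differences. Let $P_0(x,(s',a'))=P(s'|x)$ if both pairs lie in $X_0$, and let all other entries of $P_0$ be $0$. For a time $m$ at which a window starts, let $Z_m=0$ and
\[
Z_{t+1}(x_t)=(1-\alpha_t)Z_t(x_t)+\alpha_t\big(P_0Z_t(x_t)+z_t\big),\qquad t\ge m.
\]
We claim that $\sup_{t\ge m}\|Z_t\|\to0$ almost surely as $m\to\infty$.

Let $\varepsilon_m$ be the supremum of $|\sum_{r\le i<t,\,x_i=x}\alpha_iz_i|$ over $x\in X$ and $t>r\ge m$. Then $\varepsilon_m\to0$. Outside $X_0$, the claim follows from~\eqref{eq:abel}. On a component $\mathcal C$, the linear part of the recursion is $A_t$ with $r_t=P_0(x_t,\cdot)$, and Lemma~\ref{lem:mix} applies by balance. The $\psi_t$ are deterministic, so
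\[
\psi_tZ_t=\sum_{m\le i<t,\ x_i\in\mathcal C}\psi_{i+1}(x_i)\alpha_iz_i
\]
is an increment of a convergent martingale. It tends to $0$ as $m\to\infty$, uniformly in $t$.

It remains to bound $\max_{\mathcal C}Z_t-\min_{\mathcal C}Z_t$. Split time into groups of $d$ windows. Within a group, by Gronwall's inequality, the noise moves $Z$ by at most $e^{2dK}\varepsilon_m$ from its noiseless evolution. The noiseless evolution never increases this difference, and over a whole group multiplies it by at most $1-\kappa$. The difference is therefore $O(\varepsilon_m)$ uniformly in $t$, and the claim follows.

Fix a small $\varepsilon>0$, and choose $m$ with $\|Z_t\|\le\varepsilon$ for all $t\geq m$. Put $Y=G-Z-2\varepsilon\one_{X\setminus X_0}$. If $(s',a')\in X_0$, the other actions at $s'$ are outside $X_0$, and so
\[
G_t(s',a)\ge Y_t(s',a)+Z_t(s',a')\qquad\text{for all }a.
\]
For $x_t\in X_0$, the entry of $Y$ is thus updated towards $(\Bb_{\beta_t}G_t-P_0Z_t)(x_t)\ge\Bb_{\beta_t}Y_t(x_t)$. For $x_t\notin X_0$, it is updated towards $\Bb_{\beta_t}G_t(x_t)-2\varepsilon\ge\Bb_{\beta_t}Y_t(x_t)-3\varepsilon$, because $G\ge Y-\varepsilon$.

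By monotonicity, $Y$ dominates the noiseless iteration, started from $Y_m$, of the domain whose costs are lowered by $3\varepsilon$ outside $X_0$. Condition~\eqref{eq:S1} gives $\sum_k1/b_k=\infty$, so the last remark of Appendix~\ref{app:rounds} yields $\liminf G_t\ge Q^*_{3\varepsilon}-\varepsilon$. We conclude by Lemma~\ref{lem:zero}(c) and~\eqref{eq:upper}.

\subsection{NECESSITY}

Let $X_0\ne\emptyset$, so that $\gamma=1$. We now work with the original iterates~\eqref{eq:glearn} and the costs
\begin{align}\label{eq:costs}
c_t=Q^*(x_t)-V^*(s'_t)+\sigma\xi_t ,
\end{align}
where $V^*(\dagger)=0$, and the $\xi_t$ are independent standard Gaussians, independent of the transitions. These costs have means $\bar c$. Let $\Delta_t=G_t-Q^*$. For $x_t\in X_0$, Lemma~\ref{lem:zero} and~\eqref{eq:L} give
\begin{align}\label{eq:delta}
\Delta_{t+1}(x_t)\le(1-\alpha_t)\Delta_t(x_t)+\alpha_t\Big(\min_{a:(s'_t,a)\in X_0}\Delta_t(s'_t,a)+\frac L{\beta_t}+\sigma\xi_t\Big).
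\end{align}

\paragraph{Condition~\eqref{eq:S1}.}
Take $\sigma=0$ and $G_0=Q^*-u$. Then $\max_{X_0}\Delta_t\le-u+L\sum_i\alpha_i/\beta_i$ for all $t$. The law of the sum does not depend on $u$. If the sum is finite with positive probability, a large $u$ shows that the schedule is invalid.

\paragraph{Condition~\eqref{eq:S2}.}
Let $y_1,y_2\in X_0$ be two pairs with the same state $s^\circ$, and let $\mathcal C$ be their component. Take $\sigma>0$ and any $G_0$. Condition on the whole sequence $(x_t,s'_t,\beta_t)$, so that only the $\xi_t$ are random. We first show that $H_t=\Delta_t(y_1)-\Delta_t(y_2)$ satisfies
\begin{align}\label{eq:spread}
\E|H_t|\ge\kappa\sigma\sqrt{\alpha_t}\qquad\text{for large }t.
\end{align}

Choose $r<t$ such that the updates of $y_1$ and $y_2$ in $[r,t)$ have total mass in $[\frac18,\frac14]$. One of the two, say $y_1$, has mass at least $\frac1{16}$. Let $\mathcal T$ be its update times in $[r,t)$, and put $v=\sum_{i\in\mathcal T}\alpha_i^2$ and $\Xi=\sum_{i\in\mathcal T}\alpha_i\xi_i$. The interval $[r,t)$ meets at most $K+2$ windows, so $v\ge\kappa\alpha_t$.

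The variable $\Xi\sim\mathcal N(0,v)$ is independent of the family consisting of $\xi_i-\alpha_i\Xi/v$ for $i\in\mathcal T$ and of all other $\xi_i$. Hold that family fixed and raise $\Xi$ by $h>0$. This adds $\sigma h\alpha_i^2/v$ to the entry $y_1$ at each time $i\in\mathcal T$, for a total of $\sigma h$. Updates are monotone and nonexpansive, so at all times every entry changes by an amount in $[0,\sigma h]$. At time $t$, the entry $y_1$ has risen by at least $\sigma h\prod_{i\in\mathcal T}(1-\alpha_i)\ge\frac34\sigma h$. The entry $y_2$, whose mass in $[r,t)$ is at most $\frac14$, has risen by at most $\frac14\sigma h$. So $H_t$ is a continuous function of $\Xi$ that increases with slope at least $\sigma/2$. Hence
\[
\E|H_t|\ge\tfrac\sigma2\min_{y\in\mathbb R}\E|\Xi-y|=\sigma\sqrt{v/(2\pi)},
\]
which proves~\eqref{eq:spread}.

Next apply Lemma~\ref{lem:mix}, with $r_t$ uniform on the pairs of $X_0$ at $s'_t$. Its hypothesis holds by balance. The minimum in~\eqref{eq:delta} is at most $r_t\cdot\Delta_t-\one\{s'_t=s^\circ\}|H_t|/d$. For large $t$, the scalar $\Psi_t=\sum_{x\in\mathcal C}\psi_t(x)\Delta_t(x)$ therefore satisfies
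\[
\E\Psi_{t+1}\le\E\Psi_t+\frac{L\alpha_t}{\beta_t}-\kappa\sigma\alpha_t^{3/2}\,\one\{x_t\in\mathcal C,\ s'_t=s^\circ\}.
\]
By balance, the steps selected by the indicator carry at least a fraction $K^{-5/2}$ of the sum of $\alpha_t^{3/2}$ over each window. The sum over a single window tends to $0$. Thus
\begin{align}\label{eq:drift}
\sum_{t=m}^{n-1}\Big(\kappa\sigma\alpha_t^{3/2}-\frac{L\alpha_t}{\beta_t}\Big)\le\E\Psi_m-\E\Psi_n+o(1)\qquad\text{as }m\to\infty,\text{ uniformly in }n>m.
\end{align}

By nonexpansiveness and the Cauchy--Schwarz inequality, $\Psi_t$ is a Lipschitz function of $(\xi_i)_{i<t}$ in the Euclidean norm, with constant $\ell=\sigma(\sum_i\alpha_i^2)^{1/2}<\infty$. The Gaussian concentration inequality~\cite[Theorem 5.6]{blm} gives
\begin{align}\label{eq:gauss}
\Pr(|\Psi_t-\E\Psi_t|>y)\le2e^{-y^2/(2\ell^2)}\qquad\text{for all }t\text{ and }y>0.
\end{align}

Suppose that the schedule is valid. For almost every conditioning sequence and every positive integer $\sigma$, we then have $\Psi_t\to0$ almost surely. Together with~\eqref{eq:gauss}, this shows that $\E\Psi_t$ is bounded, and then that $(\Psi_t)$ is uniformly integrable. So $\E\Psi_t\to0$. Since $\kappa$ does not depend on $\sigma$, inequality~\eqref{eq:drift} gives~\eqref{eq:S2}.\qed

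\begin{proof}[Proof of Corollary~\ref{cor:power}]
The terms $\alpha_t/\beta_t$ and $\alpha_t^{3/2}$ have exact orders $t^{-\omega-q}$ and $t^{-3\omega/2}$. So~\eqref{eq:S1} is equivalent to $q\le1-\omega$, and given~\eqref{eq:S1}, condition~\eqref{eq:S2} is equivalent to $q<\omega/2$. For the last claim, use the costs~\eqref{eq:costs} with any $\sigma>0$. If $\omega\le\frac23$ and $q>\omega/2$, then~\eqref{eq:drift} gives $\limsup_t\E\Psi_t/\log t<0$. By~\eqref{eq:gauss} and the Borel--Cantelli lemma, $\Psi_t\to-\infty$ almost surely.
\end{proof}

\section{PROOF OF THEOREM~\ref{thm:rate}}\label{app:rate}

After $n$ updates of $x$ we have $W(x)=\sum_{i\le n}a_{n,i}\zeta_i(x)$, where $a_{n,i}=\lambda_i\prod_{i<j\le n}(1-\lambda_j)$. These weights sum to at most 1. They are nondecreasing in $i$, because $(i+1)^\omega-i^\omega\le1$. Hence $\sum_ia_{n,i}^2\le n^{-\omega}$. By the inequalities of Burkholder and Minkowski, the $r$-th absolute moment of $W(x)$ is $O(n^{-r\omega/2})$ for every $r\ge2$. Taking $r$ large, the Borel--Cantelli lemma gives $W(x)=o(n^{-q})$. Thus $\beta_tW_t\to0$ almost surely.

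Let $\tau^*=(\mathrm{Id}-P^{\pi^*})^{-1}\one$ and $\phi=J^*-\eta\tau^*$. The derivative of $PM^*$ at $J^*$ is $P^{\pi^*}$. As in~\eqref{eq:taylor}, $PM^*\phi\ge\phi+\eta/2$ for small $\eta>0$. Put $h_k=Q^*+\phi/b_k$. Uniformly over $t$ in round $k$ we have $\beta_t/b_k\to1$, and so
\[
b_k\big(M_{\beta_t}h_k(s)-V^*(s)\big)=-\frac{b_k}{\beta_t}\log\sum_a\rho(a|s)e^{-\beta_t\Gamma(s,a)-(\beta_t/b_k)\phi(s,a)}\to M^*\phi(s).
\]
For large $k$, Lemma~\ref{lem:round} therefore applies to $Y=G-W$ with $h=h_k$ and $\delta=\eta/(4b_k)$. Let $u_k$ be the least $u\ge0$ with $Y_{t_k}\ge h_k-u$. Since $\|h_{k+1}-h_k\|=o(1/b_k)$,
\[
u_{k+1}\le\max\Big(u_k-\frac{\eta}{8b_k},0\Big)+o(1/b_k).
\]
For large $k$, as long as $u_k>\eta/(8b_k)$ it decreases by at least $\eta/(16b_k)$ per round. This cannot continue forever, as $\sum_k1/b_k=\infty$. Once $u_k\le\eta/(8b_k)$ holds at a large $k$, the recursion preserves it. Hence
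\[
\liminf\beta_t(G_t-Q^*)\ge J^*-\eta\tau^*-\eta/8 .
\]
The symmetric argument with $\phi=J^*+\eta\tau^*$ bounds the upper limit. Letting $\eta\to0$ proves the first claim.

Finally, $\pi_t$ is proportional to $\rho\,e^{-\beta_t\Gamma}e^{-\beta_t(G_t-Q^*)}$. So $\pi_t\to\pi^*$ and $\pi_t(a|s)=O(e^{-\beta_t\Gamma(s,a)})$. From $Q^*=\bar c+P^{\pi_t}(Q^*-\Gamma)$ we get
\[
Q^{\pi_t}-Q^*=(\mathrm{Id}-P^{\pi_t})^{-1}P^{\pi_t}\Gamma .
\]
The inverse stays bounded because $\pi^*$ is proper, which gives the last claim.\qed

\end{document}
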